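\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\let\theoremstyle\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Jdom}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the DLMI and Riccati Conditions for
Trajectory-based Robustness Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the finite-horizon robustness analysis of Seiler
and Venkataraman for an uncertain system linearized along a trajectory.
They bound the worst-case output deviation with a differential linear
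matrix inequality (DLMI). For continuous data with a negative definite
input weight, they also show that a Riccati Differential Equation (RDE)
decides feasibility of the DLMI and gives its best bound. We prove these
results from first principles. The dissipation argument for the bound is
retained, and the passage to the RDE is reduced to two calculations.
First, the same dissipation inequality is evaluated on the solutions of
a linear Hamiltonian system. This shows at once that the RDE solution
exists and that it lies below every DLMI solution. Second, adding an
exponentially weighted identity to the RDE solution gives nearly optimal
DLMI solutions in closed form. The Bounded Real Lemma and the
monotonicity and continuity lemmas of the original proof are not needed.
A scalar example illustrates the construction.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained derivation of the robustness
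conditions of Seiler and Venkataraman \cite{sv23}. The setting is a
nonlinear system that follows a nominal trajectory for a finite time.
Its linearization is a linear time-varying (LTV) system, connected in
feedback with an uncertainty that obeys integral quadratic constraints
(IQCs) \cite{megretski97}. The central result of \cite{sv23} comes in two
parts. Theorem~1 there, which its authors call the main technical
result, says that each solution $P$ of a differential linear matrix
inequality (DLMI) bounds the output deviation of the linearized system.
Theorem~2 there assumes continuous data and a negative definite input
weight. It says that the DLMI is feasible exactly when a Riccati
Differential Equation (RDE) has a solution $Y$ on the whole horizon, and
that $Y$ gives the best bound.

The first part is proved in \cite{sv23} by integrating a dissipation
inequality \cite{willems72} once. We keep that argument
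(Section~\ref{sec:wcnorm}) and do not claim to improve on it. Most of
the proof effort in \cite{sv23} goes into the second part. It imports
the LTV Bounded Real Lemma \cite[Theorem~1]{seiler19}, proves a
monotonicity lemma for RDEs using transition matrices, and proves a
continuity lemma for perturbed RDEs using Gr\"onwall's inequality.

The contribution of this paper is a proof that needs none of these three
results (Section~\ref{sec:finite}). We apply the dissipation inequality,
already available from the first part, to a matrix solution $(U,V)$ of a
linear differential equation. The outcome is
\[
  U^\top V \prec U^\top P U .
\]
This inequality forces $U$ to be invertible, so the RDE solution
$Y=VU^{-1}$ exists. The same inequality then reads $Y\prec P$. For the
converse, we check that $Y+\epsilon e^{-ct}I$ solves the DLMI for large
$c$ and all $\epsilon\in(0,1]$. This also shows that the bound from $Y$
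is the infimum of the DLMI bounds. The subgradients and separating
hyperplanes used by the algorithm in \cite{sv23} follow from the same
formulas, without appeal to optimal control theory
(Section~\ref{sec:subgrad}). A scalar example is solved in closed form
(Section~\ref{sec:ex}).

The ingredients are classical, and only their arrangement is offered as
new. The formula $Y=VU^{-1}$ goes back to Radon \cite{radon28,reid72}.
Excluding a null vector of $U$ by means of a zero-cost trajectory is
Jacobi's conjugate point argument, which also appears in proofs of the
Bounded Real Lemma \cite{green95,seiler19}. The closest earlier theory
is the characterization of disconjugacy by Riccati inequalities; see
\cite{coppel71,reid72,hilscher03}. Exponential perturbations are a
standard way to make a differential inequality strict \cite{walter70},
and scalar multiples of the identity are used in a Riccati inequality in
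\cite{du13}. Other treatments of the existence or extremality of RDE
solutions use comparison theorems and continuation of local solutions
\cite{aboukandil03}, quasi-linearization \cite{du13}, or dynamic
programming \cite{briat26}. Extremality among DLMI solutions is also
developed in \cite{bamieh24}, as part of a conic duality framework. The
proof below has no separate comparison step, continuation argument, or
iteration, and it invokes an existence theorem only for a linear
equation.

\textbf{Notation:} $\Sm^n$ is the space of real symmetric $n\times n$
matrices, with semidefinite order $\preceq$ and strict order $\prec$.
The horizon satisfies $0<T<\infty$, and $\|\cdot\|_{2,[0,T]}$ is the
norm of $\Ltwo[0,T]$. Time arguments are often suppressed.

\section{Problem Formulation}
\label{sec:probform}

\subsection{Uncertain Linearized System}

We use the model of \cite{sv23}. Let $\delta_x$ and $\delta_e$ be the
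deviations of the state and the output from the nominal trajectory. The
uncertainty is driven by the full signal $v$, including its nominal
value $\bar v$. To account for this offset, a constant is appended to
the state, $x:=\smat{\delta_x\\1}\in\R^n$. The linearized dynamics then
have the form
\begin{align}
\label{eq:G}
\begin{split}
  \dot x &= Ax+Bw, \qquad x(0)=x_0:=\smat{0\\1},\\
  v &= C_v x+D_v w,\\
  \delta_e &= C_e x+D_e w,
\end{split}
\end{align}
where $\bar v$ is the last column of $C_v$. These are the augmented
matrices of \cite{sv23} with the subscript $a$ dropped. Their block
structure plays no role in the proofs. All of them may depend on time.
So that the signals and integrals below are defined, we take $A$ to be
integrable, $(B,C_v,C_e)$ square integrable, and $(D_v,D_e)$ bounded and
measurable.

The loop is closed by $w=\Delta(v)$, where $\Delta$ ranges over a set
$\mathbf{\Delta}$ of causal operators between $\Ltwo[0,T]$ spaces. The
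uncertain system is \emph{well-posed} if the loop has a unique
$\Ltwo[0,T]$ solution for every $\Delta\in\mathbf{\Delta}$. The quantity
to be bounded is
$\sup_{\Delta\in\mathbf{\Delta}}\|\delta_e\|_{2,[0,T]}$. As in
\cite{sv23}, the linearization error is not part of the analysis.

\subsection{Integral Quadratic Constraints (IQCs)}

The only information used about the uncertainty is of the following
type.

\begin{defin}
The operator $\Delta$ satisfies the IQC given by a symmetric matrix $M$
if
\[
  \int_0^T \smat{v\\w}^\top M \smat{v\\w}\,dt\ge 0
\]
whenever $v\in\Ltwo[0,T]$ and $w=\Delta(v)$.
\end{defin}

Fix symmetric matrices $M_1,\ldots,M_m$. In terms of $z:=\smat{x\\w}$,
the output energy and the IQCs have the weights
\[
  \Pi_0:=\bmat{C_e&D_e}^\top\bmat{C_e&D_e},\qquad
  \Pi_i:=\bmat{C_v&D_v\\0&I}^\top M_i\bmat{C_v&D_v\\0&I}.
\]
They are combined, with multipliers $\lambda\in\R^m$, into
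\begin{align}
\label{eq:Pi}
  \Pi(\lambda)=\bmat{Q&S\\S^\top&R}:=\Pi_0+\sum_{i=1}^m\lambda_i\Pi_i .
\end{align}
The block $R$ is the input weight mentioned in the introduction.

\section{Worst-Case Norm}
\label{sec:wcnorm}

\subsection{Dissipation Inequality}

We first name the two objects that appear in every argument below.

\begin{defin}
A differentiable function $P:[0,T]\to\Sm^n$ is \emph{feasible} for
$\lambda\in\R^m$ if $P(T)\succeq0$ and, for all $t\in[0,T]$,
\begin{align}
\label{eq:DLMI}
  DLMI(t,P,\lambda):=
  \bmat{\dot P+A^\top P+PA&PB\\B^\top P&0}+\Pi(\lambda)\prec0 .
\end{align}
A \emph{trajectory} on $[s,T]$ is a signal $z=\smat{x\\w}$ with $w$
square integrable, $x$ absolutely continuous, and $\dot x=Ax+Bw$ almost
everywhere. No initial condition is imposed.
\end{defin}

\begin{lem}
\label{lem:diss}
Let $P$ be feasible for $\lambda$ and let $0\le s<T$. Every trajectory
on $[s,T]$ with $x\not\equiv0$ satisfies
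\begin{align}
\label{eq:diss}
  \int_s^T z^\top\Pi(\lambda)z\,dt<x(s)^\top P(s)x(s).
\end{align}
\end{lem}
\begin{proof}
The product rule gives, almost everywhere,
\[
  \tfrac{d}{dt}\big(x^\top Px\big)+z^\top\Pi(\lambda)z
  =z^\top DLMI(t,P,\lambda)\,z .
\]
The right side is nonpositive, and it is negative on an interval where
$x\ne0$. Integrate over $[s,T]$ and discard the term
$x(T)^\top P(T)x(T)\ge0$.\footnote{The integration, here as in
\cite{sv23}, uses absolute continuity of $P$. This is clear if $\dot P$
is continuous. In general, \eqref{eq:DLMI} gives
$\dot P\prec-(A^\top P+PA+Q)$. So each function $\xi^\top P\xi$ is
everywhere differentiable and its derivative has an integrable upper
bound. Any such function is absolutely continuous
\cite[Chapter~IX, \S7]{saks37}.}
\end{proof}

\subsection{Bound on the Worst-Case Deviation}

Applying the lemma to the closed-loop signals gives Theorem~1 of
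\cite{sv23}.

\begin{thm}
\label{thm:bound}
Let the uncertain system be well-posed, and let every
$\Delta\in\mathbf{\Delta}$ satisfy the IQCs given by $M_1,\ldots,M_m$.
If $P$ is feasible for some $\lambda$ with nonnegative entries, then
\[
  \sup_{\Delta\in\mathbf{\Delta}}\|\delta_e\|_{2,[0,T]}
  \le\big[x_0^\top P(0)x_0\big]^{1/2}.
\]
\end{thm}
\begin{proof}
For each $\Delta$, the loop produces a trajectory $z$ that starts at
$x_0\neq0$. The IQCs and Lemma~\ref{lem:diss} give, in turn,
\[
  \|\delta_e\|_{2,[0,T]}^2
  \le\int_0^T z^\top\Pi(\lambda)z\,dt<x_0^\top P(0)x_0 . \qedhere
\]
\end{proof}

\section{Computation of the Bound}
\label{sec:comp}

This section contains the simplified argument. It evaluates the best
bound for fixed $\lambda$, and then derives the cuts needed to optimize
over $\lambda$.

\subsection{Finite-Dimensional Optimization}
\label{sec:finite}

With the convention $\inf\emptyset=+\infty$, define
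\begin{align}
\label{eq:J}
  J(\lambda):=\inf\big\{x_0^\top P(0)x_0:\
  P\text{ is feasible for }\lambda\big\},
\end{align}
and let $\Jdom:=\{\lambda\in\R^m:J(\lambda)<\infty\}$. The best bound
available from Theorem~\ref{thm:bound} is the square root of
$\inf_{\lambda\ge0}J(\lambda)$. The infimum \eqref{eq:J} is written as a
minimum in \cite{sv23}.

When $R$ is invertible, its Schur complement in \eqref{eq:DLMI} is
\begin{align}
\label{eq:RDE}
  RDE(t,P,\lambda):=\dot P+A^\top P+PA+Q-(PB+S)R^{-1}(PB+S)^\top .
\end{align}
If $R\prec0$, then \eqref{eq:DLMI} is therefore equivalent to
$RDE(t,P,\lambda)\prec0$. The following is Theorem~2 of \cite{sv23},
with the same hypotheses.

\begin{thm}
\label{thm:RDE}
Fix $\lambda\in\R^m$. Suppose that $(A,B,Q,S,R)$ are continuous and that
$R\prec0$ on $[0,T]$. These conditions are equivalent:
\begin{enumerate}
\item $\lambda\in\Jdom$.
\item Some $P$ is feasible for $\lambda$.
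\item Some differentiable $Y:[0,T]\to\Sm^n$ has $Y(T)=0$ and
  $RDE(t,Y,\lambda)=0$ on $[0,T]$.
\end{enumerate}
When they hold, $J(\lambda)=x_0^\top Y(0)x_0$.
\end{thm}

\begin{proof}
Conditions 1 and 2 are the same by \eqref{eq:J}.

\emph{($2\Rightarrow3$)} Define matrix functions $Z=\smat{U\\W}$ and
$V$, each with $n$ columns, by the Hamiltonian system
\begin{align}
\label{eq:Ham}
  \dot U=AU+BW,\qquad
  \Pi(\lambda)Z=-\bmat{\dot V+A^\top V\\B^\top V},
\end{align}
with $U(T)=I$ and $V(T)=0$. The last block row says that
$W=-R^{-1}(S^\top U+B^\top V)$. What remains is a linear differential
equation for $(U,V)$ with continuous coefficients, so it has a solution
on all of $[0,T]$. By \eqref{eq:Ham},
$Z^\top\Pi(\lambda)Z=-U^\top\dot V-\dot U^\top V$. Hence
\begin{align}
\label{eq:cost}
  U(s)^\top V(s)=\int_s^T Z^\top\Pi(\lambda)Z\,dt ,
\end{align}
and in particular $U^\top V$ is symmetric.

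Let $P$ be any feasible function. For each $\xi\ne0$, the signal $Z\xi$
is a trajectory with final state $\xi$. Lemma~\ref{lem:diss} and
\eqref{eq:cost} therefore give
\begin{align}
\label{eq:key}
  U^\top V\prec U^\top PU\qquad\text{on }[0,T).
\end{align}
A nonzero null vector of $U(s)$ would turn \eqref{eq:key} into $0<0$, so
$U$ is invertible on $[0,T]$. The function
$Y:=VU^{-1}=U^{-\top}(U^\top V)U^{-1}$ is symmetric, it vanishes at $T$,
and \eqref{eq:key} becomes
\begin{align}
\label{eq:order}
  Y\prec P\qquad\text{on }[0,T).
\end{align}
Finally, substitute $V=YU$ in \eqref{eq:Ham}. The lower block row gives
$W=KU$, where $K:=-R^{-1}(YB+S)^\top$. The upper block row then gives
\begin{align}
\label{eq:radon}
  (Q+SK)U=-\big(\dot Y+Y(A+BK)+A^\top Y\big)U .
\end{align}
After $U$ is cancelled, this is $RDE(t,Y,\lambda)=0$.

\emph{($3\Rightarrow2$)} Given $Y$, define $K$ as above, and put
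$\hat A:=A+BK$ and $N:=-BR^{-1}B^\top\succeq0$. By continuity there is a
constant $c>0$ with $\hat A+\hat A^\top+N\prec cI$ on $[0,T]$. For
$0<\epsilon\le1$, let
\[
  P_\epsilon:=Y+\phi I,\qquad \phi(t):=\epsilon e^{-ct}\in(0,1].
\]
Then $P_\epsilon(T)\succ0$. Expanding \eqref{eq:RDE} and using
$RDE(t,Y,\lambda)=0$ gives
\[
  RDE(t,P_\epsilon,\lambda)
  =\phi\,\big(-cI+\hat A+\hat A^\top+\phi N\big)\prec0 .
\]
So $P_\epsilon$ is feasible.

\emph{(Value)} The RDE is locally Lipschitz in $Y$, so it has at most
one solution with $Y(T)=0$. Thus \eqref{eq:order} holds for this
solution and every feasible $P$, which gives
$J(\lambda)\ge x_0^\top Y(0)x_0$. Equality follows from
$x_0^\top P_\epsilon(0)x_0=x_0^\top Y(0)x_0+\epsilon$.
\end{proof}

\subsection{Subgradients}
\label{sec:subgrad}

The ellipsoid algorithm in \cite{sv23} needs a subgradient of $J$ at
points of $\Jdom$ and a separating hyperplane at other points. Cuts of
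this kind originate in \cite{jonsson02,kao01}. Both can be read off from
\eqref{eq:diss} and \eqref{eq:cost}. The next statement is Theorem~3 of
\cite{sv23}, where the continuity assumption is inherited from
Theorem~2. Note that $\lambda\in\Jdom$ implies $R\prec0$, since $R$ is a
diagonal block of \eqref{eq:DLMI}.

\begin{thm}
\label{thm:subgrad}
Let $\lambda\in\Jdom$, let $(A,B,Q,S,R)$ be continuous, and let $K$ be
as above. Then:
\begin{enumerate}
\item $J(\lambda)$ is the maximum of
  $\int_0^T z^\top\Pi(\lambda)z\,dt$ over all trajectories with
  $x(0)=x_0$.
\item A maximizer $z_*=\smat{x_*\\w_*}$ is given by
  $\dot x_*=(A+BK)x_*$, $x_*(0)=x_0$, and $w_*=Kx_*$.
\item With $g_i:=\int_0^T z_*^\top\Pi_i z_*\,dt$, we have
  $J(\alpha)\ge J(\lambda)+g^\top(\alpha-\lambda)$ for all
  $\alpha\in\R^m$.
\end{enumerate}
\end{thm}
\begin{proof}
Take the infimum over $P$ in Lemma~\ref{lem:diss}. For every
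$\alpha\in\R^m$ and every trajectory starting at $x_0$, this yields
\begin{align}
\label{eq:weak}
  \int_0^T z^\top\Pi(\alpha)z\,dt\le J(\alpha).
\end{align}
Since $W=KU$, we have $z_*=ZU(0)^{-1}x_0$. By \eqref{eq:cost} and
Theorem~\ref{thm:RDE},
\[
  \int_0^T z_*^\top\Pi(\lambda)z_*\,dt=x_0^\top Y(0)x_0=J(\lambda).
\]
Statements 1 and 2 now follow from \eqref{eq:weak} with
$\alpha=\lambda$. Statement 3 is \eqref{eq:weak} with $z=z_*$, because
$\Pi(\alpha)=\Pi(\lambda)+\sum_i(\alpha_i-\lambda_i)\Pi_i$.
\end{proof}

Now let $\lambda\notin\Jdom$, again with continuous data. We construct
$g\in\R^m$ such that $g^\top(\alpha-\lambda)<0$ for all
$\alpha\in\Jdom$.
\begin{itemize}
\item \emph{Case 1: $R\prec0$ on $[0,T]$.} The system \eqref{eq:Ham} and
  the identity \eqref{eq:cost} do not involve $P$, so they remain valid.
  If $U$ were invertible throughout, then $VU^{-1}$ would satisfy
  Condition~3 by \eqref{eq:radon}, contradicting $\lambda\notin\Jdom$.
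  Hence $U(s)\xi=0$ for some $s\in[0,T)$ and $\xi\ne0$. Set $z:=Z\xi$
  and $g_i:=\int_s^T z^\top\Pi_i z\,dt$. By \eqref{eq:cost},
  $\int_s^T z^\top\Pi(\lambda)z\,dt=0$. Since $x(s)=0$ and $x(T)=\xi$,
  Lemma~\ref{lem:diss} gives
  \[
    g^\top(\alpha-\lambda)=\int_s^T z^\top\Pi(\alpha)z\,dt<0
    \qquad\text{for all }\alpha\in\Jdom .
  \]
\item \emph{Case 2: $\eta^\top R(t_0)\eta\ge0$ for some $t_0$ and
  $\eta\ne0$.} Set $\zeta:=\smat{0\\\eta}$ and
  $g_i:=\zeta^\top\Pi_i(t_0)\zeta$. For $\alpha\in\Jdom$,
  \eqref{eq:DLMI} gives
  $\zeta^\top\Pi(\alpha)\zeta<0\le\zeta^\top\Pi(\lambda)\zeta$ at time
  $t_0$. Subtracting gives $g^\top(\alpha-\lambda)<0$.
\end{itemize}

\section{Example}
\label{sec:ex}

This example shows the objects of the proof for an integrator. Let
$\dot\delta_x=w$, $\delta_e=\delta_x$, and $v=\bar v=1$. Suppose that
$\Delta$ has induced $\Ltwo$ norm at most $\beta$, so that it satisfies
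the IQC given by $M_1=\smat{\beta^2&0\\0&-1}$. Then
\[
  A=0,\quad B=\smat{1\\0},\quad Q=\smat{1&0\\0&\lambda\beta^2},\quad
  S=0,\quad R=-\lambda .
\]
Feasibility requires $\lambda>0$. With $\omega:=\lambda^{-1/2}$ and
$\tau:=T-t$, the solution of \eqref{eq:Ham} is
\[
  U=\bmat{\cos\omega\tau&0\\0&1},\quad
  V=\bmat{\omega^{-1}\sin\omega\tau&0\\0&\lambda\beta^2\tau},\quad
  W=\bmat{\omega\sin\omega\tau&0}.
\]
The matrix $U$ is invertible on $[0,T]$ exactly when $\omega T<\pi/2$.
Therefore $\Jdom=(4T^2/\pi^2,\infty)$, and $J(\lambda)=\lambda\beta^2T$
on this set. Letting $\lambda$ decrease to $4T^2/\pi^2$ in
Theorem~\ref{thm:bound} gives
\[
  \|\delta_e\|_{2,[0,T]}\le\frac{2}{\pi}\,\beta\,T^{3/2}.
\]
For $0<\lambda\le4T^2/\pi^2$, Case~1 applies with $s=T-\pi/(2\omega)$
and $\xi=\smat{1\\0}$. It returns $g=-\pi\omega/4$, which is the cut
$\alpha>\lambda$.

\section{Conclusions}

This paper derived the three theorems of \cite{sv23} from one
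dissipation inequality and one explicit perturbation. On the closed-loop
signals, the inequality bounds the deviation of the linearized system,
as in the original proof. For continuous data with $R\prec0$, it can
also be evaluated on the solutions of the Hamiltonian system. There it
yields existence and minimality of the Riccati solution together. The
functions $Y+\epsilon e^{-ct}I$ supply the converse and the optimal
value. These two calculations replace the Bounded Real Lemma and both
appendix lemmas of the original argument.

\end{document}
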